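\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Reg}{\mathcal{R}}
\newcommand{\Good}{\mathcal{G}}
\newcommand{\cJ}{\mathcal{J}}
\DeclareMathOperator{\Law}{Law}

\title{Decoupling of TCP Flows on Arbitrary Networks\\ with Many More Flows than Links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Interacting TCP flows are commonly analyzed as if they were independent and each saw a constant loss probability. I prove this for finite networks of arbitrary topology with $N$ flows and $J\ll N$ links. The model is stochastic fluid congestion avoidance with constant round-trip times, instantaneous feedback, random link losses, and one loss per buffer overflow. Losses hit flows in proportion to their rates. Every flow may have its own route and round-trip time. Suppose that the growth rates and the utility-maximizing throughputs lie in a fixed positive range, and that the mean initial rate is bounded. Then, on average over long time intervals, the joint law of all rates is within $O((J/N)^{1/45})$ per flow, in Wasserstein distance, of a product of Ott--Kemperman--Mathis laws. The constant does not depend on the topology or the size of the network. To the same accuracy, mean throughputs equal the utility-maximizing ones, and each buffer contributes a constant loss probability that adds along routes. In the worst case the condition $J/N\to0$ is necessary.
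\end{abstract}

\section{Introduction}

The traffic of a computer network is a strongly interacting system. Each TCP source raises its rate until a packet is lost, and the moment of the loss depends on the other sources along its route. The usual way to compute anything is to cut this interaction. One solves the problem of a single flow under a constant loss probability, and then chooses the probabilities self-consistently.

Fekete's thesis \cite{Fekete} develops this program in several directions. It describes parallel flows by assuming that they are independent. For one flow in a finite buffer, it computes the share of the losses that is due to overflow. On that basis it proposes to handle overflows as additional link losses, also on routes with many buffers. For large trees, where different flows have different routes, it obtains throughputs by simulation.

In this paper I prove that the decoupled picture is correct whenever the flows greatly outnumber the links. Theorem~\ref{thm:main} concerns the fluid model of congestion avoidance with constant round-trip times, no feedback delay, and one loss per overflow. It assumes that growth rates and equilibrium throughputs are of comparable size, and its error is an average over flows and over time. It needs no classes of identical flows, no weak interaction, and no condition on the topology. Neither the error nor the required averaging time grows with the network.

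The proof has two parts. The first is a dissipation inequality for one flow, valid however its loss probability varies in time. The second is an entropy estimate: the links together carry too little information to follow the individual fluctuations of the flows. The inequality for one flow can therefore be applied inside the interacting system.

Earlier results are reviewed in Section~\ref{sec:prelim}. The model and the theorem are given in Section~\ref{sec:model}. I study a single flow in Section~\ref{sec:single} and the network in Section~\ref{sec:parallel}. Consequences and counterexamples are discussed in Section~\ref{sec:discussion}, and Section~\ref{sec:conclusions} concludes. The dissipation inequality is proved in the Appendix.

\section{Earlier results on TCP modeling}
\label{sec:prelim}

\subsection{Models of a single session}

Fix a decrease factor $r\in(0,1)$; for TCP Reno $r=1/2$. Let a rate $x$ grow at speed $a$ and jump to $rx$ with intensity $px$. The stationary law of this process was found by Ott, Kemperman and Mathis \cite{OKM} and by Dumas, Guillemin and Robert \cite{DGR}; see also \cite[Proposition 2.1]{GR}. It is the law of $\sqrt{a/p}\,X$, where
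\[
 \E X=\kappa:=\sqrt{\frac2\pi}\prod_{k\ge1}\frac{1-r^{2k}}{1-r^{2k-1}},
 \qquad \kappa\approx1.3098\ \text{ for } r=\tfrac12 .
\]
The density of $X$ is $\pi(x)=\kappa g(x^2/2)$, where $g$ is the density of $\sum_{k\ge0}r^{2k}E_k$ and the $E_k$ are independent standard exponentials. Thus $\pi$ is continuous and positive on $(0,\infty)$ and has a Gaussian tail. The balance of upward and downward crossings of a level $y$ reads $\pi(y)=\int_y^{y/r}x\pi(x)\,dx$. Equivalently, for every $\pi$-integrable $\chi$,
\begin{equation}\label{eq:balance}
 \E\chi(X)=\E\Bigl[X\int_{rX}^X\chi(y)\,dy\Bigr].
\end{equation}
In particular $(1-r)\E X^2=1$. Iterating $\pi(y)\le(y/r)\,\PP(X\le y/r)$ shows that $\PP(X\le y)=O(y^k)$ as $y\to0$, for every $k$. Exponential convergence to the stationary law, for constant $p$ and $r=1/2$, was proved by Bardet et al.\ \cite{BCGMZ}.

\subsection{Models of many sessions}

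Misra, Ott and Baras \cite{MOB} used the single-flow law in a self-consistent approximation for flows sharing a queue. Kelly, Maulloo and Tan \cite{KMT} described sources by deterministic differential equations and showed that they maximize a network utility. For TCP the utility of a rate $x$ is proportional to $-1/x$ \cite{KS}. Wen and Arcak \cite{WA} explained the stability of such equations by the passivity of sources and links. The network model with explicit overflow events, which is the one simulated in \cite{Fekete}, is due to Baccelli and Hong \cite{BH1,BH2}.

Mean field limits of the stochastic dynamics were obtained for one RED buffer in \cite{BMR,MR}, and for networks by Graham and Robert \cite{GR}. In \cite{GR} the network and the number of flow classes are fixed, the loss probabilities are Lipschitz functions of the loads, and convergence holds on finite time intervals. The stationary solutions of the limit solve a fixed point equation, studied further in \cite{GRV}. These works allow variable round-trip times, which I do not. Monmarch\'e \cite{Mon} treats the long-time behavior of a mean field TCP process by a perturbative method. I know of no published result that determines the joint law of the rates over long times on a general finite network with overflows.

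Three ideas used below come from elsewhere. The pairing of source and link inequalities is that of \cite{KMT,WA}. Differentiating the Wasserstein distance to equilibrium is a known method for diffusions \cite{BGG}. The use of a low-entropy partition together with Marton's inequality \cite{Marton} is familiar from low-complexity Gibbs measures \cite{Austin}.

\section{The network model}
\label{sec:model}

There are $N$ flows and $J$ links. Flow $i$ has a rate $x_i\ge0$ and uses a nonempty set $R_i$ of links. Link $j$ is used by $n_j\ge1$ flows. It has load $u_j=\sum_{i:\,j\in R_i}x_i$ and capacity $c_j\in(0,\infty)$. A \emph{loss} of flow $i$ replaces $x_i$ by $rx_i$. The system starts from a given state with $u_j<c_j$ for all $j$, and follows three rules.
\begin{enumerate}
\item Between losses, $x_i$ grows at speed $a_i>0$. For TCP, $a_i$ is proportional to the inverse square of the round-trip time.
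\item \emph{Link losses.} Flow $i$ suffers losses with intensity $x_i\bigl(b_i+\sum_{j\in R_i}f_j(u_j)\bigr)$. Here $b_i\ge0$, and each $f_j\ge0$ is continuous and nondecreasing. All of them may vanish.
\item \emph{Buffer losses.} When $u_j$ reaches $c_j$, one flow through $j$ suffers a loss. Flow $i$ is chosen with probability $x_i/c_j$. If several links are full, the rule is applied to the first of them, and repeated until none is full.
\end{enumerate}
Let $L_i(t)$ be the number of losses of flow $i$, of both kinds, up to time $t$.

The decoupled prediction is as follows. Let $x^*$ be the unique maximizer of the strictly concave utility
\begin{equation}\label{eq:utility}
 -\sum_i\Bigl(\frac{\kappa^2a_i}{x_i}+b_ix_i\Bigr)-\sum_j\int_0^{u_j}f_j(v)\,dv
\end{equation}
over positive rate vectors with $u_j\le c_j$ for all $j$. Let $u^*$ be its load vector. The constraints are linear, so there are multipliers $\lambda_j\ge0$ with $\lambda_j(c_j-u_j^*)=0$ and
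\begin{equation}\label{eq:kkt}
 x_i^*=\kappa\sqrt{\frac{a_i}{p_i^*}},\qquad
 p_i^*=b_i+\sum_{j\in R_i}\bigl(f_j(u_j^*)+\lambda_j\bigr).
\end{equation}
Let $\pi_i$ be the law of $\sqrt{a_i/p_i^*}\,X$, and let $\Pi=\pi_1\otimes\dots\otimes\pi_N$. For two laws on $[0,\infty)^N$ put
\[
 \bar d(\nu,\nu')=\inf\ \E\,\frac1N\sum_i|x_i-x_i'|,
\]
where the infimum is over couplings of $x\sim\nu$ and $x'\sim\nu'$. In one dimension this is the usual Wasserstein distance $\mathcal W_1$.

\begin{theorem}\label{thm:main}
Let $r\in(0,1)$ and $M\ge2$. Suppose that all $a_i$ and $x_i^*$ lie in $[1/M,M]$, and that $N^{-1}\sum_ix_i(0)\le M$. If $(J/N)^{1/45}\le\eps\le1$, then for every $t_0\ge0$ and every $T\ge\eps^{-6}$,
\begin{gather}
 \frac1T\int_{t_0}^{t_0+T}\bar d\bigl(\Law x(t),\Pi\bigr)\,dt\le C\eps,\label{eq:mainA}\\
 \frac1N\sum_i\Bigl|\frac{\E[L_i(t_0+T)-L_i(t_0)]}{T}-p_i^*x_i^*\Bigr|\le C\eps .\label{eq:mainB}
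\end{gather}
The constant $C$ depends only on $r$ and $M$, and for fixed $r$ it is bounded by a polynomial in $M$.
\end{theorem}

By \eqref{eq:mainA}, the time average of $N^{-1}\sum_i|\E x_i(t)-x_i^*|$ is also at most $C\eps$. From now on $C$ denotes any constant of the kind described in the theorem.

\section{Dynamics of a single flow}
\label{sec:single}

\subsection{A flow driven by a loss clock}

I omit the index $i$ in this section, and write $\pi^*$ for $\pi_i$. A \emph{loss clock} is a nondecreasing right-continuous function $P$ on $[0,T]$ with $P(0)=0$. It represents the loss probability integrated over time. Put $\tau(s)=\min\{t:P(t)\ge s\}$, and let $\omega$ be a unit Poisson process on $(0,\infty)^2$.

The flow \emph{driven by} $(P,\omega)$ grows at speed $a$. Each point $(s,y)\in\omega$ with $s\le P(T)$ is examined at time $\tau(s)$, in increasing order of $s$, and causes a loss if $y$ is below the current rate. Write $x[s]$ for the rate with which a point at $s$ would be compared. Integrals against $dP$ are integrals over $s\in[0,P(T)]$. Define
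\[
 \Lambda=\int x\,dP,\qquad \Theta=\int x^2\,dP,\qquad
 F=\int(x-x^*)\,(dP-p^*dt).
\]
The expected number of losses is $\E\Lambda$. Since $2x\le2x^2/x^*+x^*/2$, every path satisfies
\begin{equation}\label{eq:Gamma}
 F+p^*\int x\,dt+\Lambda\le\Gamma:=\frac{2\Theta}{x^*}-\frac{x^*}2P(T)+p^*x^*T .
\end{equation}

The rate and the sum of all its downward jumps are both at most $B=x(0)+aT$. That sum has compensator $(1-r)\Theta$. Hence the conditional expectation of the remaining increase of $\Theta$ never exceeds $B/(1-r)$. Writing $\Theta^2$ as twice the integral of the remaining increase against $d\Theta$, we get
\begin{equation}\label{eq:energy}
 \E\Theta\le CB,\qquad \E\Theta^2\le CB^2 .
\end{equation}
This argument applies to deterministic clocks, and also to the adapted clocks of Section~\ref{sec:clocks}.

\subsection{The dissipation inequality}
\label{sec:diss}

Choose units in which $a=p^*=1$, so that $x^*=\kappa$ and $\pi^*=\pi$. This leaves $\Lambda$ and $F$ unchanged, and the conversion factors are polynomial in $M$.

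Let $\mu$ be a law with bounded support in $[0,\infty)$ and moments $m_1,m_2,m_3$. Let $W$ be a nondecreasing function such that $W(X)$ has law $\mu$. Let $S(u)=\sup\{x>0:W(x)\le u\}$, with $\sup\emptyset=0$. Put
\[
 D(x)=W(x)-x,\qquad A(x)=\int_{rx}^xD(y)\,dy,\qquad
 \varphi(x)=\int_{rW(x)}^{W(x)}\bigl(u-S(u)\bigr)\,du,
\]
\[
 w=\E D(X)=m_1-\kappa,\qquad V=\tfrac12\E D(X)^2,\qquad I=\E[W(X)\varphi(X)]-w .
\]
Thus $\sqrt{2V}$ is the quadratic Wasserstein distance from $\mu$ to $\pi$. It bounds both $|w|$ and $\mathcal W_1(\mu,\pi)$.

Suppose that $P$ is a deterministic step function. Between the steps the law $\mu$ of the rate is translated. During a step, time stands still and only $s$ advances. In these two motions
\begin{equation}\label{eq:motion}
 \frac{dw}{dt}=1,\quad \frac{dV}{dt}=w;
 \qquad\qquad
 \frac{dw}{ds}=-(1-r)m_2,\quad \frac{dV}{ds}=-w-I .
\end{equation}
Only the last formula needs explanation. Let $G$ be the distribution function of $\mu$, and $q$ the quantile function of $X$. Fubini's theorem gives
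\[
 V=\int_0^\infty\!\!\int_{G(u)}^{\PP(X\le u)}\bigl(u-q(v)\bigr)\,dv\,du .
\]
During a step, $G(u)$ increases at rate $\E[W(X);\,rW(X)\le u<W(X)]$, and $q(G(u))=S(u)$. Hence $dV/ds=-\E[W(X)\varphi(X)]$. The integrals converge absolutely, since $W$ is bounded and $S(u)\le X$ when $u<W(X)$.

The following inequality is proved in the Appendix.

\begin{proposition}\label{prop:diss}
For each $r\in(0,1)$ there is $\theta>0$ such that, for every $\mu$ of bounded support,
\[
 I\ge\theta\,\E\bigl[W(X)D(X)^2+XA(X)^2\bigr].
\]
\end{proposition}

I need three consequences. For every $\eps\in(0,1]$,
\begin{equation}\label{eq:coercive}
 V\le C(\eps^{-1}I+\eps^2),\qquad 1\le C(m_2+I),\qquad V^{3/2}\le C(V+I).
\end{equation}

For the first, consider $x>\eps^{1/3}$. If $W(x)\ge rx/2$, then $D^2\le C\eps^{-1}WD^2$. Otherwise $|D(x)|\le x$ and, by monotonicity, $A(x)\le-(1-r)x^2/2$. Then $D^2\le C\eps^{-1}xA^2$. For $x\le\eps^{1/3}$ we have $D^2\le1+WD^2$, and $\PP(X\le\eps^{1/3})\le C\eps^2$.

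The second follows from $\E X^2\le2m_2+4V$ and the first, used with a small fixed $\eps$.

For the third, note that $W^3\le2WD^2+2Wx^2\le2WD^2+W^3/2+Cx^3$. Hence $m_3\le C(1+I)$ and $V^{3/2}\le C(1+m_3)\le C(1+I)$. This suffices when $V\ge1$, and the case $V<1$ is trivial.

\subsection{The response to an arbitrary step clock}

The next lemma says that no step clock can make $\E F$ large. It also says that $\E F$ is very negative unless the flow is close to equilibrium most of the time.

\begin{lemma}\label{lem:single}
Let $P$ be a deterministic step function, let $x(0)$ be given, and let $\mu_t=\Law x(t)$. There is a number $\Delta\ge0$ such that
\begin{equation}\label{eq:single1}
 \E F+\Delta\le C(1+x(0)^2)
\end{equation}
and, for every $\eps\in(0,1]$,
\begin{equation}\label{eq:single2}
 \int_0^T\mathcal W_1(\mu_t,\pi^*)\,dt+|\E\Lambda-p^*x^*T|\le C(\eps T+\eps^{-2}\Delta).
\end{equation}
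\end{lemma}

\begin{proof}
Use the units of Section~\ref{sec:diss}. By \eqref{eq:motion},
\[
 \E F=\int w\,(dP-dt)=V(0)-V(T)-\int I\,dP .
\]
So \eqref{eq:single1} holds with $\Delta=1+V(0)+V(T)+\int I\,dP$, which is positive by Proposition~\ref{prop:diss}.

The equations for $w$ give
\begin{equation}\label{eq:meanbalance}
 \Bigl|(1-r)\int m_2\,dP-T\Bigr|=|w(0)-w(T)|\le C\Delta .
\end{equation}
Together with \eqref{eq:coercive} this yields
\begin{equation}\label{eq:VdP}
 P(T)\le C(T+\Delta),\qquad \int V\,dP\le C(\eps^{-1}\Delta+\eps^2T).
\end{equation}

To pass from $dP$ to $dt$, put $\psi(V)=\min(V,\sqrt V)$ and $Z=w\,\psi(V)$. Then $|Z|\le\sqrt2\,V$ and $|w|\psi'(V)\le\sqrt2$. Using $m_2\le C(1+V)$ and \eqref{eq:coercive}, we find almost everywhere
\[
 \frac{dZ}{dt}=\psi+w^2\psi'\ge\psi,\qquad
 \frac{dZ}{ds}=-(1-r)m_2\psi-w(w+I)\psi'\ge-C(V+I).
\]
Therefore $\int\psi(V)\,dt\le C(\eps^{-1}\Delta+\eps^2T)$. Since $\sqrt V\le\eps+\psi(V)/\eps$, the first term of \eqref{eq:single2} is bounded as claimed.

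Finally $\E\Lambda=\int m_1\,dP$. As $(1-r)\E X^2=1$,
\[
 |m_1-\kappa(1-r)m_2|\le C(\sqrt V+V)\le C(\eps+V/\eps).
\]
Integrate against $dP$ and apply \eqref{eq:meanbalance} and \eqref{eq:VdP}.
\end{proof}

\section{Dynamics of parallel flows}
\label{sec:parallel}

\subsection{The loss clocks of the network}
\label{sec:clocks}

Let $\omega_1,\dots,\omega_N$ be independent unit Poisson processes on $(0,\infty)^2$. Give link $j$ a clock $Q_j$ that starts at zero. Let flow $i$ be driven by $\omega_i$ and the clock
\[
 P_i=b_it+\sum_{j\in R_i}Q_j .
\]
The clocks run in an auxiliary time. While no link is full, $t$ advances at unit speed and each $Q_j$ at speed $f_j(u_j)$. While $j$ is the first full link, $Q_j$ advances at unit speed, and $t$ and the other link clocks stand still.

This is the standard random time change construction \cite[Chapter 6]{EK}. The intensities are bounded in auxiliary time, and the losses of flow $i$ have compensator $\int x_i\,dP_i$. A pause at link $j$ ends at the first loss, which hits flow $i$ with probability $x_i/c_j$. During the pause $\sum_i\Theta_i$ grows at speed at least $c_j^2/n_j$. By \eqref{eq:energy}, the pauses before any real time $T$ therefore have finite total length. In real time we obtain exactly the model of Section~\ref{sec:model}.

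Rules 2 and 3 enter the rest of the proof only through one inequality. By \eqref{eq:kkt}, on every path
\begin{equation}\label{eq:links}
 \sum_iF_i=\sum_j\int(u_j-u_j^*)\bigl(dQ_j-f_j(u_j^*)\,dt-\lambda_j\,dt\bigr)\ge0 .
\end{equation}
Indeed, during a pause at $j$ we have $u_j=c_j\ge u_j^*$. At other times $(u_j-u_j^*)(f_j(u_j)-f_j(u_j^*))\ge0$ and $-\lambda_j(u_j-u_j^*)=\lambda_j(c_j-u_j)\ge0$.

Put $h(t)=1+N^{-1}\sum_ix_i(t)$. For any initial state and any $T>0$, \eqref{eq:Gamma}, \eqref{eq:energy} and \eqref{eq:links} give
\begin{equation}\label{eq:apriori}
 \sum_i\E\Bigl[P_i(T)+\int_0^Tx_i\,dt\Bigr]\le C_1N\bigl(h(0)+T\bigr),
\end{equation}
where $C_1$ is a constant of the same kind as $C$. The function $h$ grows at speed at most $M$, so $h(t+v)$ exceeds the average of $h$ over $[t,t+v]$ by at most $Mv$. Take $v=2C_1$. Then \eqref{eq:apriori} and the Markov property give $\E h(t+v)\le C+\frac12\E h(t)$. Under the assumptions of Theorem~\ref{thm:main} it follows that $\sup_t\E h(t)\le C$.

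Set $\eta=\eps^3$, so that $J\le\eta^{15}N$. Any interval of length at least $\eps^{-6}=\eta^{-2}$ can be cut into intervals with lengths in $[\eta^{-2},2\eta^{-2}]$. The left sides of \eqref{eq:mainA} and \eqref{eq:mainB} are convex in the law of the state at the start of such an interval. It therefore suffices to prove the following claim.

\medskip
\noindent\emph{Let $t_0=0$ and $T\in[\eta^{-2},2\eta^{-2}]$, let the initial state be arbitrary, and write $h=h(0)$. Then the left sides of \eqref{eq:mainA} and \eqref{eq:mainB} are at most $C\eps h$.}

\subsection{Conditionally independent flows}

Lemma~\ref{lem:single} does not apply directly, because $P_i$ depends on $\omega_i$. I remove this dependence by rounding the link clocks.

Let $K=\lceil\eta^{-8}\rceil$ and $\delta=T/K\le2\eta^6$. Let $\mathcal Y$ be the array of integers
\[
 \mathcal Y_{jk}=\lfloor n_jQ_j(k\delta)\rfloor,\qquad 1\le j\le J,\quad 0\le k\le K .
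\]
It determines the step clocks
\[
 \hat P_i(t)=b_ik\delta+\sum_{j\in R_i}\frac{\mathcal Y_{jk}}{n_j},\qquad k=\lfloor t/\delta\rfloor .
\]
With $e_i=\sum_{j\in R_i}1/n_j$ we have
\begin{equation}\label{eq:rounding}
 0\le P_i(k\delta)-\hat P_i(k\delta)\le e_i,\qquad \sum_ie_i=J .
\end{equation}
The last identity is the reason why the lengths of the routes play no role.

The $JK$ increments $\mathcal Y_{jk}-\mathcal Y_{j,k-1}$ are nonnegative integers. Their sum is at most $\sum_jn_jQ_j(T)\le\sum_iP_i(T)$, whose mean is at most $CNhT$ by \eqref{eq:apriori}. A nonnegative integer variable with mean $m$ has entropy at most $1+\log(1+m)$. By subadditivity and concavity, the entropy of $\mathcal Y$ satisfies
\begin{equation}\label{eq:entropy}
 H(\mathcal Y)\le JK\bigl(1+\log(1+ChN/J)\bigr)\le ChKN(J/N)^{14/15}\le Ch\eta^6N .
\end{equation}

I use Marton's inequality \cite{Marton}, \cite[Chapter 8]{BLM} in the following form. Let $\nu$ be a product probability measure on a product of $N$ Polish spaces, and let $\nu'$ have relative entropy $H$ with respect to $\nu$. Then the two can be coupled so that the expected number of unequal coordinates is at most $\sqrt{NH/2}$.

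The array $\mathcal Y$ is a function of $\omega=(\omega_i)$. Hence the law of $\omega$ given $\mathcal Y=y$ has relative entropy $-\log\PP(\mathcal Y=y)$ with respect to the law of $\omega$. Apply Marton's inequality for each $y$, and then Jensen's inequality. On an enlarged probability space we obtain independent unit Poisson processes $\hat\omega_1,\dots,\hat\omega_N$, \emph{jointly independent of $\mathcal Y$}, such that
\begin{equation}\label{eq:marton}
 \sum_i\PP(\hat\omega_i\ne\omega_i)\le\sqrt{NH(\mathcal Y)/2}\le Ch\eta^3N .
\end{equation}

Let $\hat x_i$ be the flow driven by $(\hat P_i,\hat\omega_i)$ from $x_i(0)$. All its associated quantities carry a hat. Given $\mathcal Y$, these flows are independent and each satisfies Lemma~\ref{lem:single}. Denote the conditional law of $\hat x_i(t)$ by $\hat\mu_{i,t}$, and the number given by the lemma by $\Delta_i$.

\subsection{Comparison of the two systems}

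Call flow $i$ \emph{regular} if $x_i(0)\le1/\eta$ and $\hat P_i(T)\le T/\eta$. The set $\Reg$ of regular flows is a function of $\mathcal Y$. By Markov's inequality and \eqref{eq:apriori},
\begin{equation}\label{eq:irregular}
 \sum_i\PP(i\notin\Reg)\le Ch\eta N .
\end{equation}
Whenever $x_i(0)\le1/\eta$, we have $B_i=x_i(0)+a_iT\le CT$. Put
\[
 \mathcal E_i=\bigcup_{k=1}^K\bigl(\hat P_i(k\delta),\ \hat P_i(k\delta)+e_i\bigr].
\]
Call a regular flow \emph{good} if the following three conditions hold:
\begin{enumerate}
\item[(a)] $\hat\omega_i=\omega_i$;
\item[(b)] $\hat\omega_i$ has no point in $\mathcal E_i\times(0,B_i]$;
\item[(c)] $\hat\omega_i$ has no point $(s,y)$ with $s\le\hat P_i(T)$ and $|y-\hat x_i[s]|\le a_i\delta$.
\end{enumerate}
Let $\Good$ be the set of good flows. Given $\mathcal Y$, condition (b) fails with probability at most $Ke_iB_i\le C\eta^{-10}e_i$. Condition (c) fails with probability at most $2a_i\delta\hat P_i(T)\le C\eta^3$, because $\hat x_i[s]$ depends only on the points before $s$. With \eqref{eq:rounding} and \eqref{eq:marton} we get
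\begin{equation}\label{eq:notgood}
 \sum_i\PP(i\in\Reg\setminus\Good)\le Ch\eta^3N .
\end{equation}

\begin{lemma}\label{lem:good}
On every path,
\[
 \sum_{i\in\Good}\Bigl(\int_0^T|x_i-\hat x_i|\,dt+|\Lambda_i-\hat\Lambda_i|+|F_i-\hat F_i|\Bigr)\le C\eta NT .
\]
\end{lemma}

\begin{proof}
Fix a good flow and omit its index. Points with $y>B$ cause no loss in either system and can be ignored. For $s\notin\mathcal E$ and each $k$, \eqref{eq:rounding} shows that $s\le P(k\delta)$ if and only if $s\le\hat P(k\delta)$. So the two systems examine the same points by each grid time. Moreover, $0\le\hat\tau(s)-\tau(s)\le\delta$ for all $s\le\hat P(T)$ outside $\mathcal E$.

Let $z(s)$ be the sum of the downward jumps of $x$ caused by points before $s$, minus the same sum for $\hat x$. Then
\[
 \hat x[s]-x[s]=z(s)+a\bigl(\hat\tau(s)-\tau(s)\bigr).
\]
I claim that $z\in[-a\delta,0]$ throughout. This holds initially. If it holds before a point $(s,y)$, then $|\hat x[s]-x[s]|\le a\delta$. By (c), the point causes a loss in both systems or in neither. A common loss replaces $z$ by $rz-(1-r)a(\hat\tau(s)-\tau(s))$. This is a convex combination of two numbers in $[-a\delta,0]$, which proves the claim.

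It follows that $|\hat x[s]-x[s]|\le a\delta$ outside $\mathcal E$, so
\[
 |\Lambda-\hat\Lambda|\le a\delta\hat P(T)+KeB .
\]
It also follows that $|x-\hat x|\le a\delta$ at grid times. Inside a grid interval, the difference changes only by the downward jumps of $x$, whose total is at most $B$. Hence $\int|x-\hat x|\,dt\le\delta(aT+B)$. Together with $|P(T)-\hat P(T)|\le e$, these bounds also control $|F-\hat F|$. Each good flow thus contributes at most $C(\eta^3+\eta^{-10}e_i)$, and $\sum_ie_i\le\eta^{15}N$.
\end{proof}

\begin{lemma}\label{lem:bad}
With $\Gamma_i$ as in \eqref{eq:Gamma},
\[
 \E\sum_{i\notin\Good}\Gamma_i\le Ch\eta NT,\qquad
 \E\sum_{i\in\Reg\setminus\Good}\Bigl(|\hat F_i|+\hat\Lambda_i\Bigr)\le Ch\eta NT .
\]
\end{lemma}

\begin{proof}
If $x_i(0)>1/\eta$, then \eqref{eq:energy} gives $\E\Gamma_i\le C(x_i(0)+T)\le C\eta Tx_i(0)$. These flows contribute at most $Ch\eta NT$.

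For the other flows, $\E\Theta_i^2$ and $\E\hat\Theta_i^2$ are at most $CT^2$. If such a flow is not regular, then $P_i(T)>T/\eta$, and the inequality of arithmetic and geometric means gives
\[
 \Gamma_i\le\frac{2\Theta_i}{x_i^*}-\frac{x_i^*T}{2\eta}+CT\le C\eta\,\frac{\Theta_i^2}T+CT .
\]
By \eqref{eq:irregular}, these flows also contribute at most $Ch\eta NT$.

For a regular flow, use $\Theta\le T/\eta+\eta\Theta^2/T$ in both systems, together with $\hat\Lambda_i\le\hat P_i(T)+\hat\Theta_i$, $\hat x_i\le CT$ and $T/\eta\le T^2$. Each of $\Gamma_i$, $|\hat F_i|$ and $\hat\Lambda_i$ is then at most
\[
 CT^2+C\eta\,(\Theta_i^2+\hat\Theta_i^2)/T .
\]
Now apply \eqref{eq:notgood} and $\eta^3T^2\le2\eta T$.
\end{proof}

\subsection{Proof of the theorem}

In \eqref{eq:links}, replace $F_i$ by $\hat F_i$ for the good flows, and use \eqref{eq:Gamma} for the others. Lemmas~\ref{lem:good} and \ref{lem:bad} give
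\[
 0\le\E\sum_{i\in\Reg}\hat F_i-\E\sum_{i\notin\Good}\Bigl(p_i^*\int_0^Tx_i\,dt+\Lambda_i\Bigr)+Ch\eta NT .
\]
Condition on $\mathcal Y$ and apply \eqref{eq:single1}. Since $\sum_{i\in\Reg}(1+x_i(0)^2)\le Nh/\eta\le h\eta NT$, we obtain
\begin{equation}\label{eq:key}
 \E\sum_{i\in\Reg}\Delta_i+\E\sum_{i\notin\Good}\Bigl(\int_0^Tx_i\,dt+\Lambda_i\Bigr)\le Ch\eta NT .
\end{equation}
As $\eta=\eps^3$, inequality \eqref{eq:single2} now yields
\begin{equation}\label{eq:hatclose}
 \E\sum_{i\in\Reg}\Bigl(\int_0^T\mathcal W_1(\hat\mu_{i,t},\pi_i)\,dt
 +\bigl|\E[\hat\Lambda_i\mid\mathcal Y]-p_i^*x_i^*T\bigr|\Bigr)\le Ch\eps NT .
\end{equation}

Fix $t$. Given $\mathcal Y$, couple each $\hat x_i(t)$ optimally with a variable $X_i\sim\pi_i$, independently for different $i$. The vector $(X_i)$ has law $\Pi$. Therefore
\[
 N\,\bar d\bigl(\Law x(t),\Pi\bigr)\le
 \E\sum_{i\in\Good}|x_i(t)-\hat x_i(t)|+\E\sum_{i\in\Reg}\mathcal W_1(\hat\mu_{i,t},\pi_i)
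 +\E\sum_{i\notin\Good}\bigl(x_i(t)+X_i\bigr).
\]
By the Cauchy--Schwarz inequality, \eqref{eq:irregular} and \eqref{eq:notgood}, we have $\E\sum_{i\notin\Good}X_i\le CN\sqrt{h\eta}\le Ch\eps N$. Integrate over $t$, and use Lemma~\ref{lem:good}, \eqref{eq:key} and \eqref{eq:hatclose}. This proves the claim for \eqref{eq:mainA}.

For the losses, $\E L_i(T)=\E\Lambda_i$, and
\begin{align*}
 \E\Lambda_i-p_i^*x_i^*T={}&\E[\hat\Lambda_i-p_i^*x_i^*T;\,i\in\Reg]+\E[\Lambda_i-\hat\Lambda_i;\,i\in\Good]\\
 &-\E[\hat\Lambda_i;\,i\in\Reg\setminus\Good]+\E[\Lambda_i;\,i\notin\Good]-p_i^*x_i^*T\,\PP(i\notin\Reg).
\end{align*}
Take absolute values and sum over $i$. The five sums are at most $Ch\eps NT$ by \eqref{eq:hatclose}, Lemma~\ref{lem:good}, Lemma~\ref{lem:bad}, \eqref{eq:key} and \eqref{eq:irregular}, respectively. This proves the claim for \eqref{eq:mainB}, and with it Theorem~\ref{thm:main}. \qed

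\section{Discussion}
\label{sec:discussion}

\subsection{The effective loss}

By Theorem~\ref{thm:main}, a typical flow sends at mean rate close to $x_i^*$ and suffers losses at mean rate close to $p_i^*x_i^*$. Its loss probability is thus close to the sum in \eqref{eq:kkt}, in which buffer $j$ counts as a link with the constant loss probability $\lambda_j$. This is a precise form of the proposal of \cite{Fekete} for routes with several buffers.

The theorem also extends the finite buffer model of \cite[Chapter 3]{Fekete} to $N$ parallel flows. Let the flows have link loss probability $p\ge0$ and a common round-trip time, which may depend on the queue. Let the buffer overflow when the sum of the windows reaches $N\tilde B$. If time is measured in round-trip times, the windows follow the model of Section~\ref{sec:model} with $J=1$, $a_i=1$, $b_i=p$, $f_1=0$ and $c_1=N\tilde B$. Hence $p^*=\max(p,\kappa^2/\tilde B^2)$.

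Fix $p$ and $\tilde B$, and take $\eps=N^{-1/45}$ and $T\ge\eps^{-6}$. Per flow and unit time, the expected number of link losses is $px^*+O(\eps)$, and that of all losses is $p^*x^*+O(\eps)$. Therefore
\[
 \frac{\E[\text{buffer losses}]}{\E[\text{all losses}]}
 =\Bigl(1-\frac{p\tilde B^2}{\kappa^2}\Bigr)_++O(N^{-1/45}).
\]
For one flow, Fekete found this share to be a smooth positive function of the same parameter $p\tilde B^2$. For many flows it develops a sharp threshold at $p\tilde B^2=\kappa^2$, which is about $1.716$ for TCP Reno.

\subsection{Scale-free trees}

Take a tree with $n$ vertices and diameter $\ell$, and one flow between each pair of vertices. No two flows have the same route, $n_j$ is the betweenness of edge $j$, and $J/N=2/n$. Fix $a,p,c>0$. Let $a_i=a$, $b_i=0$, $f_j\equiv p$ and $c_j\ge cn_j$, and start all flows at rate zero. This includes the allocation proportional to betweenness, which performs best in the simulations of \cite{Fekete}.

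If $\lambda_j>0$, then $cn_j\le u_j^*\le n_j\kappa\sqrt{a/\lambda_j}$, so $\lambda_j\le\kappa^2a/c^2$. Hence $p\le p_i^*\le\ell(p+\kappa^2a/c^2)$, and we may take $M=O(\sqrt\ell)$. The trees of \cite{Fekete}, grown by linear preferential attachment, have $\ell=O(\log n)$ with high probability \cite{Pittel}. On such a tree, \eqref{eq:mainA} and \eqref{eq:mainB} hold with error $(\log n)^{O(1)}n^{-1/45}$ for all $T\ge n^{2/15}$.

\subsection{The number of links}

Two examples show that some bound on $J$ is needed. In both, $a_i=1$ and there are no link losses.

First, let $J\le N$. Give $J-1$ flows a private link of capacity $1$ each, and let the others share one link of capacity $N-J+1$. Then $x_i^*=1$ for all $i$. The rate of a solitary flow never exceeds $1$, so at all times
\[
 \bar d\bigl(\Law x(t),\Pi\bigr)\ge\frac{J-1}N\,\E(X/\kappa-1)_+ .
\]
Consequently, for fixed $r$ and $M$ and as $N\to\infty$, the worst long-run error over all networks with $N$ flows and $J$ links tends to zero if and only if $J/N\to0$. (For $J>N$, add redundant links.)

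Second, it is not enough that every link carries many flows. Let $N$ be even, and let every set of $N/2$ flows share a link of capacity $N/2$. By symmetry $x_i^*=1$. The sum of the $N/2$ largest rates never exceeds $N/2$. Under $\Pi$ its mean is at least $\frac N2\,\E\max(X,X')/\kappa$, where $X'$ is an independent copy of $X$. This sum is $1$-Lipschitz in the $\ell^1$ norm, so $\bar d$ is bounded below by a positive constant.

\section{Conclusions}
\label{sec:conclusions}

I have shown that fluid TCP flows with comparable parameters decouple on any network that has many more flows than links. On average over flows and time, the rates are close to independent variables with the single-flow stationary laws. Their parameters are given by the concave program \eqref{eq:utility}, whose multipliers are the effective loss probabilities of the buffers.

The exponent $1/45$ is not optimized, and the bound is not meant for numerical use. The theorem does not control an individual flow or an individual instant. It does not cover feedback delay, slow start, several losses per overflow, or queue-dependent round-trip times that differ between flows.

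\appendix
\section{Mathematical proof of the dissipation inequality}

I use the notation of Section~\ref{sec:diss}. Define
\[
 \cJ(z)=\int_{rz}^z\bigl(W(x)\varphi(x)-xA(x)\bigr)\,dx .
\]
By \eqref{eq:balance}, $w=\E[XA(X)]$. A second application of \eqref{eq:balance} gives
\begin{equation}\label{eq:windows}
 I=\E[X\cJ(X)] .
\end{equation}
The quantity $\cJ(z)$ involves only the monotone function $W$, and not $\pi$. I bound it for $z=1$ in two lemmas.

Write $A=A(1)$, and for $x\in[r,1]$ put
\[
 Y(x)=\min\Bigl\{1,\Bigl(r^2+2\int_r^xW\Bigr)^{1/2}\Bigr\},\qquad \xi=W-Y,\qquad \zeta=x-Y .
\]
Then $D=\xi-\zeta$, and $r^2+2\int_r^1W=1+2A$. If $A\ge0$, the map $Y$ carries the measure $W(x)\,dx$ to the sum of $y\,dy$ on $[r,1]$ and an atom of mass $A$ at $1$. If $A<0$, it carries it to $y\,dy$ on $[r,Y(1)]$, where $Y(1)^2=1+2A$.

\begin{lemma}\label{lem:A1}
$\displaystyle 2\cJ(1)\ge\int_r^1W\,(D^2-r^2\xi^2)\,dx+(1-r+r^2)A^2$.
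\end{lemma}

\begin{proof}
Let $\Psi(x)=\int_0^xD$, and let $0\le y\le x$. For $u<W(x)$,
\[
 S(u)\le y+\bigl|\{v\in(y,x):W(v)\le u\}\bigr| .
\]
The integral of $S$ over $(rW(x),W(x))$ is therefore at most $y(1-r)W(x)+\int_y^x(W(x)-W(v))\,dv$. After rearranging,
\[
 \varphi(x)\ge\tfrac12D(x)^2-\tfrac12\bigl(rW(x)-y\bigr)^2+\Psi(x)-\Psi(y).
\]
Choose $y=rY(x)$, which is at most $r\le x$. Multiply by $W(x)$ and integrate over $[r,1]$. Since $A(x)=\Psi(x)-\Psi(rx)$ and $\int_r^1D\Psi=A^2/2+A\Psi(r)$, we get
\[
 2\cJ(1)\ge\int_r^1W(D^2-r^2\xi^2)\,dx+A^2+2\Xi,
\]
where
\[
 \Xi=A\Psi(r)+\int_r^1x\Psi(rx)\,dx-\int_r^1W\,\Psi(rY)\,dx .
\]

If $A\ge0$, then $\Xi=0$ by the description of the image measure. If $A<0$, then
\[
 \Xi=-\int_{Y(1)}^1y\int_{ry}^rD(v)\,dv\,dy .
\]
In this case the mean of $W$ over $[r,1]$ is below $(1+r)/2$, so $W\le(1+r)/2$ on $(0,r]$. For $r\le y\le1$ this gives
\[
 \int_{ry}^rD\le\tfrac12r(1-y)(1-ry)\le\tfrac12r(1-r)(1-y^2).
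\]
As $\int_{Y(1)}^1y(1-y^2)\,dy=A^2$, we conclude that $2\Xi\ge-r(1-r)A^2$.
\end{proof}

\begin{lemma}\label{lem:A2}
Let $\bar r\in[r,1)$, $\rho=\bar r^2/(1-\bar r^2)$ and $\gamma=\rho(1-r)/r$. If $\gamma<1$, then
\[
 \int_r^1W\,(D^2-\bar r^2\xi^2)\,dx\ge-\frac{\gamma}{1-\gamma}A^2 .
\]
\end{lemma}

\begin{proof}
Let $x_0$ be the first point where $Y=1$, and let $x_0=1$ if there is none. Almost everywhere on $[r,x_0]$ we have $Y\,dY/dx=W$ and $d\zeta/dx=-\xi/Y$. Define
\[
 v(Y)=\begin{cases}\rho\,(Y-r)/r,&\zeta>0,\\ -\rho\,(1-Y)/Y,&\zeta\le0,\end{cases}
 \qquad k=\frac v{1-v},\qquad U=-kY^2\zeta^2 .
\]
Below, a prime denotes the derivative in $Y$. On both branches $|v|\le\gamma$, $k\zeta\ge0$, and $Yv'=\rho+|v|\ge\rho+v^2$. The last inequality is equivalent to
\begin{equation}\label{eq:riccati}
 (1+k)^2\le(1-\bar r^2)(1+2k+Yk').
\end{equation}

Because of the factor $\zeta^2$, $U$ is a continuously differentiable function of $(Y,\zeta)$. It is therefore absolutely continuous in $x$. Since $k\zeta\ge0$ and $Y\xi=W\xi-\xi^2\le W\xi$,
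\[
 \frac{dU}{dx}=-(2k+Yk')W\zeta^2+2k\zeta\,Y\xi\le W\bigl[-(2k+Yk')\zeta^2+2k\zeta\xi\bigr].
\]
Using $D=\xi-\zeta$ and \eqref{eq:riccati}, we obtain
\[
 W(D^2-\bar r^2\xi^2)-\frac{dU}{dx}\ge
 W\bigl[(1-\bar r^2)\xi^2-2(1+k)\zeta\xi+(1+2k+Yk')\zeta^2\bigr]\ge0 .
\]
At $x=r$ we have $U=0$. So the integral over $[r,x_0]$ is at least the value of $U$ at $x_0$.

Suppose that $A<0$. Then $x_0=1$. There $0\le k\le\gamma/(1-\gamma)$ and $0\le Y\zeta=Y(1-Y)\le(1-Y^2)/2=|A|$, which proves the bound.

Suppose that $A\ge0$. At $x_0$ we have $Y=1$ and $\zeta\le0$, so $k=0$ and $U=0$. On $[x_0,1]$, minimizing over $\xi$ gives
\[
 D^2-\bar r^2\xi^2\ge-\rho\zeta^2\ge-\rho(1-x_0)^2 .
\]
The mean of $W$ over $[r,x_0]$ is at least $(1+r)/2\ge r$. By monotonicity, $A=\int_{x_0}^1W\ge r(1-x_0)$. Also $1-x_0\le1-r$. The integral over $[x_0,1]$ is thus at least $-\rho(1-x_0)^2A\ge-\gamma A^2$.
\end{proof}

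\begin{proof}[Proof of Proposition~\ref{prop:diss}]
Write
\[
 D^2-r^2\xi^2=\Bigl(1-\frac{r^2}{\bar r^2}\Bigr)D^2+\frac{r^2}{\bar r^2}\,(D^2-\bar r^2\xi^2).
\]
Lemmas~\ref{lem:A1} and \ref{lem:A2} give
\[
 2\cJ(1)\ge\Bigl(1-\frac{r^2}{\bar r^2}\Bigr)\int_r^1WD^2\,dx+\Bigl(1-r+r^2-\frac\gamma{1-\gamma}\Bigr)A^2 .
\]
At $\bar r=r$ we have $\gamma=r/(1+r)$, and the second coefficient equals $(1-r)^2>0$. Hence both coefficients are positive when $\bar r$ is slightly larger than $r$. Let $2\theta$ be the smaller one.

Apply this result to the function $x\mapsto W(zx)/z$. All terms scale as $z^4$, so
\[
 \cJ(z)\ge\theta\Bigl(\int_{rz}^zWD^2\,dx+A(z)^2\Bigr)\qquad\text{for all }z>0 .
\]
Insert this in \eqref{eq:windows}, and use \eqref{eq:balance} with $\chi=WD^2$.
\end{proof}

\end{document}
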